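# An Inhibitory Neuronal Network with Undecidable Recurrence: limits of Foster–Lyapunov criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite inhibitory network of Goncalves in a simple case: the neurons are identical, inhibition decays at unit speed until it reaches $0$, and a spiking neuron is reset to $0$. The spiking rate $\beta$ is continuous, positive and strictly decreasing. Assuming $\beta(x)=O(x^{-p})$ with $p>1$, we construct a network with a fixed number of neurons in which three weights depend on a parameter $q$. From any Turing machine we compute a rational $q$ for which the network is positive recurrent if the machine halts from every configuration, and transient otherwise. Non-evanescence and the existence of an invariant probability measure are therefore undecidable, and no finite system of polynomial inequalities in the weights characterizes them. The reproduction matrix of the example can have arbitrarily small spectral radius. The exponent $1$ is critical: if $x\beta(x)\to\infty$, every choice of weights gives a positive recurrent network.

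## 1. Introduction

In an inhibitory network, a group of active neurons can keep the others silent forever. A basic problem is to read from the synaptic weights whether this happens. Cottrell [4] and Fricker et al. [6] studied it for neurons that spike when their inhibition reaches $0$. Prasolov [12] proved stability for a version with Lévy noise, under a structural assumption on the weights.

Goncalves [9] introduced a model in which a neuron may spike at any time, at a rate that decreases with its inhibition. For $N$ neurons with general weights, she proposed the condition $\rho(H)<1$ for non-evanescence, where $H$ is a reproduction matrix built from the weights. She also established a Doeblin condition. We ask how far this approach can go: can a finer test on the weights separate the stable networks from the unstable ones?

We work with identical neurons, unit decay stopped at $0$, and reset to $0$. We first give two elementary conditions for positive recurrence. We also observe that, with the flow stopped at $0$, the condition $\rho(H)<1$ does not suffice.

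Our main result, Theorem 4, shows that no computable condition can be exact when the rate is $O(x^{-p})$ with $p>1$. Recurrence is undecidable along a single segment of weight matrices, of fixed size, on which $\rho(H)$ is as small as we please. Along this segment the network switches infinitely often between positive recurrence and transience. The number of neurons is very large, and we do not try to reduce it.

Several undecidability results are close to ours.

- Gamarnik [7] treats random walks in an orthant whose transitions can be prescribed separately on each face.
- Gamarnik and Katz [8] treat the deterministic Skorokhod problem with a given initial state.
- The closest work is that of Baeumer and Kresin [2], who prove that stationarity of ReLU Hawkes processes is undecidable. Their interactions have both signs and the dimension is part of the input. They leave the case of fixed dimension open.

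Here the dimension is fixed, all interactions are inhibitory, and every neuron has a positive spiking rate in every state. Our neurons are reset when they spike, so we do not answer the question of [2] for Hawkes processes.

We borrow several ideas. The reduction from Hooper's mortality problem [10] follows Blondel et al. [3], and stacks are coded by real numbers as in Siegelmann and Sontag [13]. Clocks appear in [8] and [2]. Positive recurrence is obtained from a contraction on the fluid scale, as in Dai [5]. A deterministic system resembling Cottrell's is also known to be Turing complete, under the name Waterfall Model [14]. The main work here is to compute with weak, noisy inhibition, and to make a halted computation return the whole network to rest from any initial state.

Section 2 describes the model and the first jump time of a neuron. Section 3 discusses Foster–Lyapunov conditions and states the theorem. The network is built in Section 4, its trajectories are estimated in Section 5, and the proof is completed in Section 6.

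## 2. The model

### 2.1. Description of the model

Let $\beta:[0,\infty)\to(0,1]$ be continuous and strictly decreasing. We normalize $\beta(0)=1$ by rescaling time and state together. The weights satisfy $W_{j\to i}\ge0$ and $W_{i\to i}=0$.

The state $X^i_t\ge0$ of neuron $i$ decreases at unit speed and stops at $0$. Let $M^1,\dots,M^N$ be independent Poisson measures on $\mathbb R_+\times[0,1]$ with Lebesgue intensity. We call their points *marks*, and $M^i_t$ counts the marks of $i$ up to time $t$. A mark $(t,z)$ of $i$ is a spike if $z\le\beta(X^i_{t-})$. In that case $X^i$ is set to $0$ and every other $X^j$ increases by $W_{i\to j}$. If $N^i$ counts the spikes of $i$, then

$$
X^i_t-X^i_s=\sum_jW_{j\to i}N^j(s,t]-(t-s)+\int_s^t\mathbf 1_{\{X^i_u=0\}}du-\int_{(s,t]}X^i_{u-}\,dN^i_u. \tag{1}
$$

This is the model of [9] with $\alpha_i\equiv1$, $\beta_i=\beta$ and $F^i=\delta_0$. Its reproduction matrix is $H_{ij}=W_{j\to i}$. The criterion of [9] assumes that $\beta_i/\alpha_i$ is bounded, so the flow reaches $0$ in finite time. Stopping it there is the only way to stay in $\mathbb R_+^N$ without adding jumps.

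We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the $\ell^1$ norm.

**Definition.** The network is *positive recurrent* if the mean hitting time of the state $0$ is bounded on bounded sets. It is *transient* if $|X_t|\to\infty$ almost surely from every initial state.

A positive recurrent network regenerates at $0$, where it waits for an exponential time. It is therefore non-evanescent, and it converges in total variation to a unique invariant probability measure [1, Chapter VI]. A transient network is evanescent and has no invariant probability measure.

**Remark 1.** From $|x|\le R$, with probability $e^{-NR}$ there is no mark before time $R$, and the process reaches $0$. This has two consequences.

(a) If the hitting time of some bounded set has mean $O(1+|x|^2)$, repeated trials show that the network is positive recurrent.

(b) Let $f(x)=\mathbb P_x(|X_t|\to\infty)$. If $f(0)>0$, the network is transient. Indeed $f$ is then bounded below on bounded sets, while Lévy's zero–one law gives $f(X_t)\to0$ almost surely on $\{|X_t|\not\to\infty\}$.

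**Lemma 1.** *Let two neurons use the same marks. Suppose that $X_s\le X'_s$, and that after time $s$ every input received by $X$ is also received by $X'$. Then $X\le X'$ after time $s$, and every spike of $X'$ is a spike of $X$.*

*Proof.* The flow and the inputs preserve the order. Since $\beta(X)\ge\beta(X')$, a mark resets both neurons, neither of them, or $X$ alone. ∎

### 2.2. First jump time

A *test neuron* with weights $v_1,\dots,v_l>0$ starts at $0$ and receives $v_j$ at each point of a Poisson process of rate $1$. These processes are independent of each other and of its marks. We always require its *load* $\sum_jv_j$ to be less than $1$. Its spikes form a renewal process, and its *rate* is $1/\mathbb ES_1$, where $S_1$ is its first spike time.

**Lemma 2.** *The time $S_1$ has an exponential tail, with bounds independent of $\beta$. Deleting an input strictly increases the rate. The rate is at least $(1-\sqrt\mu)\beta(\sqrt\mu)$, where*

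$$\mu=\frac{\sum_jv_j^2}{1-\sum_jv_j}.$$

*Proof.* Let $A_t$ be the total input up to time $t$. Let $V_t$ be the state obtained by suppressing the resets, which is the workload of an M/G/1 queue. Then

$$\mathbb P(S_1>t)=\mathbb E\exp\Big(-\int_0^t\beta(V_s)\,ds\Big). \tag{2}$$

The integral is at least the time spent at $0$, hence at least $(t-A_t)^+$. So (2) is at most $\mathbb Ee^{-a(t-A_t)}$ for $0<a<1$, and this decays exponentially when $a$ is small.

Deleting an input lowers $V$, strictly on a set of positive measure. By (2), it strictly lowers $\mathbb ES_1$.

Finally, the state of the neuron is at most $V_t$, which is stochastically smaller than the stationary workload. The latter has mean $\mu/2$ by the Pollaczek–Khinchine formula [1, Chapter VIII]. Markov's inequality gives the stated lower bound for the mean spiking intensity at every time, and hence for the rate. ∎

## 3. Foster–Lyapunov conditions and their limits

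The generator of the process is

$$
GV(x)=-\sum_i\mathbf 1_{\{x^i>0\}}\partial_iV(x)+\sum_i\beta(x^i)\Big[V\Big(x-x^ie^i+\sum_{j}W_{i\to j}e^j\Big)-V(x)\Big].
$$

**Proposition 3.** *The network is positive recurrent if $\max_i\sum_jW_{j\to i}<1$. It is positive recurrent for all weights if $x\beta(x)\to\infty$.*

*Proof.* In the first case, $V=\sum_i(x^i)^2$ satisfies $GV\le C-c\|x\|$ with $c>0$. In the second, $V=\sum_ix^i$ satisfies $GV\le C-\sum_ix^i\beta(x^i)$. In both cases $GV\le-1$ outside a bounded set. By Dynkin's formula, as in [11], the hitting time of that set has mean at most $V(x)$. Remark 1(a) applies. ∎

From now on we make the following assumption.

**Assumption 1.** There is $p>1$ such that $\beta(x)=O(x^{-p})$ as $x\to\infty$.

**Example.** Take three neurons with $W_{1\to2}=W_{1\to3}=2$ and all other off-diagonal weights equal to $a>0$. Then $W^2>0$, and $\rho(H)\to0$ as $a\to0$. Start from $0$. Until neuron $2$ or $3$ spikes, neuron $1$ stays at $0$ and the other two states are at least $2M^1_t-t$. The probability that neither ever spikes is at least

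$$\mathbb E\exp\Big(-2\int_0^\infty\beta\big((2M^1_t-t)^+\big)dt\Big)>0.$$

So the network is transient. Thus, with the flow stopped at $0$, Proposition 2 of [9] needs a further hypothesis. The negative drift term used in its proof is absent on the faces $\{x^i=0\}$.

A Turing machine is *mortal* if it halts from every state and every content of its two-sided infinite tape. Hooper [10] proved that no algorithm decides whether a given machine is mortal.

**Theorem 4.** *Suppose that Assumption 1 holds, and let $\rho_0>0$. There are an integer $N$, weight matrices $W(q)$ of size $N$ for $q\in[0,1]$, a rational $q_*$, and a computable map*

$$(\mathsf T,k)\mapsto q(\mathsf T,k)\in\mathbb Q\cap(q_*,1)$$

*defined for Turing machines $\mathsf T$ and integers $k\ge1$, with $q(\mathsf T,k)\to q_*$ as $k\to\infty$, such that the following hold.*

1. *Three entries of $W(q)$ are affine in $q$ and the others are constant. Some power of $W(q)$ is positive, and $\rho(H)<\rho_0$.*
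2. *If $\mathsf T$ is mortal, the network with weights $W(q(\mathsf T,k))$ is positive recurrent.*
3. *If $\mathsf T$ is not mortal, this network is transient.*

*Moreover, there are numbers $s$ arbitrarily close to $1$ such that, for the rate $x\mapsto\beta(sx)$, the same holds with $W(q)$ rational for every rational $q$.*

**Corollary 5.** *For this family, neither non-evanescence nor the existence of an invariant probability measure is decidable from the rational $q$. For this $N$ and $\beta$, neither property defines a semialgebraic set of weight matrices.*

*Proof.* The first assertion follows from Hooper's theorem. For the second, take one mortal and one immortal machine and let $k\to\infty$. Both behaviours accumulate at $q_*$ from the right. The set of $q$ with either property is thus not a finite union of intervals. ∎

In particular, no finite combination of spectral conditions on matrices whose entries are rational functions of the weights can be an exact criterion.

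## 4. Construction of the network

The network has a *core*, made of a clock and three layers of data neurons. The phases of the clock grow geometrically, so the relative effect of the noise decreases geometrically. Normalized spike counts of the data neurons follow a piecewise affine recursion.

A Poisson background nearly cancels the decay in the core, which lets very small weights carry the computation. Part of this background comes from a neuron $g$. While the computation goes on, it keeps a detector $h$ silent. When it halts, $h$ silences $g$ and the core drains. Once all core neurons are active, $h$ slows down just enough for $g$ to drain too.

### 4.1. A piecewise affine map

**Proposition 6.** *There are integers $D,B\ge2$, a rational matrix $A$, a rational affine function $b(q)\in\mathbb R^D$ with only one nonconstant coordinate, and a map $q(\mathsf T,k)$ as in Theorem 4, with the following properties. Put $q=q(\mathsf T,k)$ and $\Phi(y)=(Ay+b(q))^+$.*

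*(i) If $\mathsf T$ is mortal, no orbit of $\Phi$ stays in $\{\|y\|\le1\}$.*

*(ii) Otherwise there are $y_0\ge0$ and $\eta>0$ such that every sequence starting at $y_0$ with $\|y_{n+1}-\Phi(y_n)\|\le\eta B^{-2n}$ stays in $\{\|y\|\le1/4\}$.*

*Proof.* A *stack machine* has a finite control and finitely many stacks, each holding an infinite word. In one step it reads the top letters. It then halts, or changes state and pops or pushes at most one letter on each stack.

*Step 1: a search machine.* Represent the tape of $\mathsf T$ by two stacks, which may also contain an extra letter $\#$. If some stack has $\#$ on top, a *move* consists of pushing any tape letter on the first such stack. Otherwise the only move is the transition of $\mathsf T$, if there is one.

A sequence of $3l$ moves contains at least $l$ transitions, and these form a run of $\mathsf T$ on a suitable tape. If $\mathsf T$ is mortal, its runs have bounded length by compactness. Sequences of moves then have bounded length too.

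Let $\mathsf S$ search the tree of moves depth first. On a third stack it records, for each move leading to the current node, the previous state, the previous top letters and the choice made. To backtrack, it pops a record and undoes that move. It halts if the popped letter does not describe a move that could have produced the current configuration. This test reads boundedly many letters.

If $\mathsf T$ is mortal, $\mathsf S$ halts from every configuration. Indeed, the initial records that it undoes form a reversed sequence of moves, so there are finitely many. Before, between and after these operations it explores finite trees.

If $\mathsf T$ is immortal, start $\mathsf S$ in the state of an immortal configuration, with all stacks equal to $\#\#\cdots$. The tree is infinite, so the search never backtracks from the root. This run is infinite and reads only finitely many of the initial letters.

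We code letters by binary blocks and halt on illegal blocks. Both properties are preserved.

*Step 2: a fixed interpreter.* Let $\mathsf U$ have five stacks over a fixed alphabet $\{1,\dots,\Sigma\}$. Three are the stacks of $\mathsf S$, one holds its state in unary, and one holds a program. An additional instruction, *load*, replaces the program stack by

$$\pi=1^{k'}\tau\,1^\infty.$$

Here $\tau$ is the transition table of $\mathsf S$, with states in unary, written without the letter $1$.

In each round, $\mathsf U$ loads $\pi$ and skips the leading ones. It consumes the unary state to find the relevant instruction, executes that instruction, and writes the new state. It halts if there is no such instruction. A round takes at most $C(k'+|\tau|)$ steps, for a fixed $C$, and performs one step of $\mathsf S$.

Put $B=2\Sigma+3$, and let $k'\ge k$ be the least integer with $C(k'+|\tau|)B^{-k'}\le1/2$.

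*Step 3: real coding.* Code a word $\omega$ by $\langle\omega\rangle=\sum_{j\ge1}2\omega_jB^{-j}$, and put $I_a=[2a/B,(2a+1)/B]$. The code lies in $I_{\omega_1}$, at distance at least $B^{-2}$ from its endpoints. Pushing $a$ is the bijection $x\mapsto(2a+x)/B$ from $[0,1]$ to $I_a$, and popping is its inverse. Set

$$q=\langle\pi\rangle,\qquad q_*=\langle1^\infty\rangle,\qquad\text{so that }\ 0<q-q_*\le B^{-k'}.$$

A configuration becomes a point of $\mathbb R^7$: five stack codes, an integer $s$ for the control state, and a timer. A load sets the timer to $0$, and every other step adds $q-q_*$ to it.

To each non-halting choice of state and top letters, attach the box

$$\Box=I_{a_1}\times\dots\times I_{a_5}\times[s-\tfrac13,s+\tfrac13]\times[-1,1].$$

These boxes are disjoint. On each of them, one step is a rational affine function $\psi_\Box$ of the point and of $q$, with constant control coordinate. For a large integer $\Gamma$, the coordinatewise maximum

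$$\Psi=\max_\Box\big(\psi_\Box-\Gamma\operatorname{dist}(\cdot,\Box)\big)$$

agrees with $\psi_\Box$ on each $\Box$, for all $q\in[0,1]$. Distances are taken in the maximum norm. Shrink each box by $B^{-2}/2$ on every side, and let $\chi$ be the distance to the union of the smaller boxes.

Suppose that $\mathsf T$ is mortal. Decode $x\in[0,1]$ by popping for as long as the current value lies in some $I_a$, and append $1^\infty$ if this stops. Decoding commutes with pushes, pops and loads. An orbit that stays in the boxes thus gives an infinite run of $\mathsf U$. Its timer is bounded, so it has infinitely many loads, which contradicts Step 1. Hence every orbit reaches a point where $\chi\ge B^{-2}/2$.

Suppose that $\mathsf T$ is immortal, and code the infinite run found above. Its timer stays in $[0,1/2]$. Perturb step $j$ by at most $\eta B^{-2j}$. While the perturbed sequence visits the correct boxes, a stack error made at step $j$ is multiplied by $B$ at each pop and by $B^{-1}$ at each push.

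The run reads a bounded part of the initial stacks, and the program stack is reloaded at bounded intervals. The total factor is therefore at most $B^{j+j_0}$ for some $j_0$. Timer errors simply add. All errors sum to $O(\eta)$, so for small $\eta$ the sequence stays, by induction, in the smaller boxes. There $\chi=0$.

*Step 4: a single layer.* We have $\max(u,v)=u+(v-u)^+$ and $u=u^+-(-u)^+$. So $(\Psi,\chi)$ is computed by a layered circuit, each layer being the positive part of a rational affine function of the preceding layer and of $q$.

Feed the output $\Psi$ back to the input, and list all layers in one vector $y$. Add a coordinate that is set to $q$ at each step, from which the layers read $q$. Add also an alarm coordinate, set to $\Gamma'$ times the output $\chi$. The resulting map has the required form, and after one step it runs finitely many interleaved orbits of $\Psi$.

In the immortal case, start all these orbits on the coded run. Errors $\eta B^{-2n}$ in $y$ cause an error $O(\eta B^{-2j})$ in the $j$th application of $\Psi$. For small $\eta$ the alarm stays below $1$, and $\|y\|\le C_0$ for an integer $C_0$ independent of $\mathsf T$, $k$ and $\Gamma'$. In the mortal case the alarm reaches $\Gamma'B^{-2}/2$. Choose an integer $\Gamma'>8C_0B^2$ and divide $y$ and $b$ by $4C_0$. ∎

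### 4.2. An inhibitory recursion

Fix exponents

$$\max(1/2,1/p)<\theta_0<\theta_1<\theta_2<\theta_3<\theta_4<1$$

and an integer $\lambda\ge100$ with $\lambda^{1-\theta_3}\ge B$. Put $\kappa=\lambda^{-3}$. The core will realize a recursion for vectors $L_n=(L^e_n)_e$ of the form

$$
L^e_n=\max(\kappa L^e_{n-3},F^e_n),\qquad F^e_n=b_e-\sum_fa_{ef}L^f_{n-1}-\sum_fa'_{ef}L^f_{n-2}, \tag{3}
$$

with rational $a_{ef},a'_{ef}\ge0$.

Take $L=(P,Q^1,\dots,Q^4,U)$, where $P,Q^k\in\mathbb R^D$ and $U\in\mathbb R$. With constants added coordinatewise, set

$$
F^U_n=1-\sum_{l=1}^DP^l_{n-1},\qquad F^{Q^1}_n=2-P_{n-1},\qquad F^{Q^k}_n=4-Q^{k-1}_{n-1}\quad(k=2,3,4).
$$

The intended values are

$$Q^k_n=2+(-1)^kP_{n-k}. \tag{4}$$

Write also $Q^0=2+P$. Under (4), for $2\le k\le5$, the vectors $Q^{k-1}_{n-1}$ and $Q^{k-2}_{n-2}$ equal $2\pm P_{n-k}$ with opposite signs. We can thus choose $F^P$ of the form required in (3) so that, under (4),

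$$F^P_n=\kappa P_{n-3}+A(P_{n-2}-\kappa P_{n-5})+b(q).$$

Then $y_n=P_n-\kappa P_{n-3}$ satisfies $y_n=\Phi(y_{n-2})$. Only one of the constants $b_e$ depends on $q$.

**Lemma 7.** *(i) Let $\mathsf T$ be mortal and $C>0$. There are $n_0$ and $\eta>0$ with the following property. If $L_0,\dots,L_{n_0}$ have coordinates in $[0,C]$ and satisfy (3) with errors at most $\eta$, then for some $3\le n\le n_0$,*

$$U_{n-1}<\tfrac1{100},\qquad\max(U_n,U_{n-2},U_{n-3})<2. \tag{5}$$

*(ii) Let $\mathsf T$ be immortal. There are $\eta>0$ and nonnegative $L_2,L_3,L_4$ with $L_4\ge F_4$ such that every continuation satisfying (3) with error at most $\eta B^{-n}$ for $n\ge5$ has $U_n\ge1/2$ for all $n\ge4$.*

*Proof.* (i) Otherwise compactness gives an infinite, bounded, nonnegative exact solution for which (5) never holds. For large $n$, (3) gives $U_n\le1$ and $Q^k_n\le4$. Hence eventually $U_n\ge1/100>\kappa U_{n-3}$, so $U_n=F^U_n$ and $\|P_{n-1}\|\le1$.

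Since $4\kappa<1$, (4) then holds for large $n$, successively for $k=1,\dots,4$. Thus $y_n=\Phi(y_{n-2})$ and $0\le y_n\le P_n$ for large $n$. This contradicts Proposition 6(i).

(ii) Put $P_n=0$ for $n<0$ and $P_n=\kappa P_{n-3}+\Phi^{\lfloor n/2\rfloor}(y_0)$ for $0\le n\le4$. For $n\le4$, define $Q^k_n$ by (4) and put $U_n=F^U_n$. Then $L_4\ge F_4$.

Suppose that $\|y_j\|\le1/4$ for $j<n$. Then $\|P_j\|\le1/3$ for $j<n$, and (4) holds at each time $j\le n$ with error $O(\eta B^{-j})$. Therefore

$$y_n=\Phi(y_{n-2})+O(\eta B^{-n}).$$

For small $\eta$, Proposition 6(ii), applied to the even or odd subsequence, gives $\|y_n\|\le1/4$. This completes the induction, and $U_n\ge2/3-\eta\ge1/2$. ∎

### 4.3. The weights

The core $\mathcal C$ consists of clock neurons $c_n$ and data neurons $(e,n)$. Here $e$ runs over the coordinates of $L$, and $n$ is read modulo $3$.

Put $\zeta=(1+\lambda^{-1}+\lambda^{-2})^{-1}$. Fix a rational $\varepsilon\in(0,1/8]$ such that $\varepsilon b_e\le1/8$ for all $e$ and all $q\in[0,1]$. Define *reduced weights* on $\mathcal C$ by

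$$
w_{c_{n+1}\to c_n}=\lambda+1,\qquad w_{(f,n-1)\to(e,n)}=\lambda a_{ef},\qquad w_{(f,n-2)\to(e,n)}=\lambda^2a'_{ef},
$$

$$
w_{c_{n-2}\to(e,n)}=2,\qquad w_{c_{n-1}\to(e,n)}=\frac{\lambda(1-\varepsilon b_e)}{\zeta}-\frac2\lambda\ \ge2.
$$

The other reduced weights are zero. For $i\in\mathcal C$, let

$$\omega_i=\frac1{100|\mathcal C|}+\frac{4\lambda}{\varepsilon}\,\mathbf 1_{\{i=(U,n)\text{ for some }n\}}.$$

Let $m<K$ be large integers, and put $\sigma=K^{-3}$ and $\sigma'=m^{-2}/\sum_i\omega_i$. Add to the core two neurons $g,h$ and a set $\mathcal S$ of $K^4$ *sources*. Fix $\mathcal S'\subset\mathcal S$ of size $m^4$. The nonzero weights are as follows, with $\nu$ and $J$ defined below.

| From | To | Weight |
|---|---|---|
| $j\in\mathcal S$ | $i\in\mathcal C$ | $(1-K^{-2}-\sigma)K^{-4}$ |
| $g$ | $i\in\mathcal C$ | $K^{-2}$ |
| $j\in\mathcal C$ | $i\in\mathcal C$ | $\sigma w_{j\to i}/\nu$ |
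| $j\in\mathcal S'$ | $h$ | $(1-2m^{-2})m^{-4}$ |
| $g$ | $h$ | $2m^{-2}-\sigma'\nu$ |
| $j\in\mathcal C$ | $h$ | $\sigma'\omega_j$ |
| $h$ | $g$ | $J$ |
| $h$ | $i\in\mathcal S$ | $1/K$ |

We attach test neurons to this network. Each uses the marks of a given neuron, and treats *all* marks of some of its presynaptic neurons as inputs, with the weights above.

- For $i\in\mathcal C$, $\bar X^i$ uses the marks of $i$ and the inputs from $\mathcal S\cup\{g\}$. Its load is $1-\sigma$. We define $\nu$ to be its rate, and write $\bar N^i$ for its spike count.
- For $i\ne g$, $\tilde X^i$ uses the marks of $i$ and all its inputs except those from $g$. Let $r$ be the rate of $\tilde X^h$. Let $\xi$ be the number of marks of $h$ in one inter-spike interval of $\tilde X^h$.
- For $i\in\mathcal C$, $Z^i$ uses the marks of $h$ and all its inputs except those from $g$ and $i$. Let $r_i$ be its rate.

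The numbers $r,r_i$ and the law of $\xi$ depend on $m$, but not on $K$ or $q$. By Lemma 2, $\xi$ has an exponential tail and $r<\min_ir_i$. For $\tilde X^h$ we have $\mu\le2m^{-2}$, so $r>1/2$ when $m$ is large. Choose a rational $J<2$ with

$$Jr<1<J\min_ir_i.$$

Now let $K\to\infty$. For $\bar X^i$ we have $\mu\le2/K$, so $\nu\to1$. For $i\in\mathcal C$, the load of $\tilde X^i$ is $1-K^{-2}+O(K^{-3})$. For $i\in\mathcal C\cup\mathcal S$, its value of $\mu$ is $O(K^{-2})$. Hence

$$\delta_K=\sum_{i\in\mathcal C\cup\mathcal S'}\big(1-\text{rate of }\tilde X^i\big)\longrightarrow0,$$

uniformly in $q$. Choose $K$ so large that $\nu\ge1/2$ and

$$r':=r+\sqrt{\delta_K}\,(1+\mathbb E\xi^2)<1/J. \tag{6}$$

*Proof of Theorem 4(1).* Only the three weights $c_{n-1}\to(e,n)$, for one coordinate $e$, depend on $q$. The interaction graph is strongly connected and has cycles of lengths $2$ and $3$. So some power of $W(q)$ is positive.

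Split $H$ into blocks indexed by $\mathcal C,\mathcal S,\{g\},\{h\}$. Then $\rho(H)$ is at most the spectral radius of the $4\times4$ matrix of maximal row sums of these blocks. Its entries $\mathcal S\to\mathcal C$, $\mathcal S\to h$ and $h\to g$ are at most $2$ and form no cycle. Its other entries are arbitrarily small when $m$, and then $K$, are large. We can therefore arrange that $\rho(H)<\rho_0$. ∎

## 5. Trajectories over long time intervals

The network is now fixed, and constants may depend on it. For a large horizon $T$, put $E_j=T^{\theta_j}$.

### 5.1. A good event

For distinct $i,j\in\mathcal C$, the process

$$Y^j_t=\sum_{l\in\mathcal S\cup\{g\}}W_{l\to i}M^l_t+\frac{2\sigma}\nu\bar N^j_t-t$$

does not depend on $i$ and satisfies $Y^j_t/t\to\sigma$. Let $G_T$ be the event that the following hold on $[0,T]$.

- **(G1)** No mark $(t,z)$ has $z\le\beta(E_0)$. Thus no neuron spikes from a state at least $E_0$.
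- **(G2)** In every interval, the number of marks of each neuron differs from the length by at most $E_0$. The number of spikes of each test neuron differs from its rate times the length by at most $E_0$.
- **(G3)** For all $s<t$, the sum of $\xi^2$ over the inter-spike intervals of $\tilde X^h$ that meet $(s,t]$ is at most $(t-s)\mathbb E\xi^2+E_0$.
- **(G4)** For all distinct $i,j\in\mathcal C$, every interval of length $E_2$ contains a time $u$ such that $i$ has no mark $(v,z)$ with $u<v\le u+E_1$ and $z\le\beta\big((Y^j_{v-}-Y^j_u)^+\big)$.

By (G2), all test neurons have states and inter-spike times $O(E_0)$ on $G_T$.

**Lemma 8.** *There is $\gamma>0$ such that $\mathbb P(G_T^c)=O(T^{-\gamma})$.*

*Proof.* Condition (G1) fails with probability at most $NT\beta(E_0)=O(T^{1-p\theta_0})$.

Conditions (G2) and (G3) concern partial sums of $O(T)$ independent, identically distributed variables with all moments finite. Since $\theta_0>1/2$, the inequalities of Doob and Rosenthal bound their failure probability by $O(T^{-1})$.

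For (G4), try successive spike times of $\bar X^j$, leaving a time at least $E_1$ between trials. At each trial $Y^j$ starts afresh, independently of $M^i$. The conditional probability of success is at least

$$\mathbb E\exp\Big(-\int_0^\infty\beta\big((Y^j_v)^+\big)dv\Big),$$

which is positive because $\beta$ is integrable. On (G2), an interval of length $E_2/2$ contains at least $E_2/(5E_1)$ trials. A union bound over a grid of such intervals completes the proof. ∎

### 5.2. The phases of the clock

Call a time *quiet* if $g$ and all the sources are at $0$. At such times all their marks are spikes. For $i\in\mathcal C$, define

$$x_i(t)=X^i_t/\sigma,\qquad\ell_i(t)=N^i_t/\nu,$$

$$\Delta_i(t)=x_i(t)-\ell_i(t)+t-\sum_{j\in\mathcal C}w_{j\to i}\ell_j(t),\qquad\Delta_0(t)=t-\sum_{n=0}^2\ell_{c_n}(t).$$

Given $n$, call $c_n$, $c_{n+1}$ and the neurons $(e,n)$ *free*. Call the other core neurons *blocked*.

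**Lemma 9.** *Fix $k\ge0$ and let $T$ be large. Let $s<t\le T$. Suppose that $X^{c_n}_s=0$, that $c_{n+1}$ has no spike in $(s,t)$, and that the non-quiet times in $[s,t]$ are covered by $k$ intervals of length $E_2$. Then on $G_T$, with errors at most $E_3$:*

- *$\Delta_i(t)=\Delta_i(s)$ for $i\in\mathcal C\cup\{0\}$;*
- *$\ell_i(t)=\ell_i(s)$ for blocked $i$;*
- *$x_i(t)=\big(x_i(s)-(t-s)\big)^+$ and $\ell_i(t)-\ell_i(s)=\big(t-s-x_i(s)\big)^+$ for free $i$.*

*Proof.* By (G1) and (G2), all states and counts vary by $O(E_2)$ in an interval of length $O(E_2)$. First suppose that $[s,t]$ is quiet, assuming only $X^{c_n}_s=O(E_2)$.

Consider a core neuron $i$ that receives no spike from the core. Until its first visit to $0$, (1) gives $x_i(u)=x_i(s)-(u-s)+O(E_0)$. By (G1), that visit takes place at time $s+x_i(s)+O(E_0)$, unless $t$ comes first. From then on $X^i\le\bar X^i$ by Lemma 1. The two coincide after the next spike of $\bar X^i$, which comes within time $O(E_0)$. So $i$ obeys the formulas for free neurons.

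This applies to $j=c_n$, whose only input from the core is $c_{n+1}$. From time $s+O(E_2)$ on, it emits every spike of $\bar X^j$.

A blocked neuron $i$ has $w_{j\to i}\ge2$. Its input minus the elapsed time then dominates the increments of $Y^j$, which are $Y^j_v-Y^j_u=\sigma(v-u)+O(E_0)$. Choose $u=s+O(E_2)$ in this period by (G4). Then $i$ cannot spike in $(u,u+E_1]$. Afterwards its state exceeds $E_0$, so it cannot spike either. The last two terms of (1) thus vanish after $u+E_1$. This proves the assertions about blocked neurons.

The remaining free neurons receive core inputs only from blocked neurons and from $c_{n+1}$. The first argument applies to them from time $s+O(E_2)$ on. The assertions about $\Delta_0$, and about $\Delta_i$ for free $i$, follow by substitution.

In general, cut $[s,t]$ into at most $k+1$ quiet intervals and $k$ short ones. The formulas compose, and $X^{c_n}$ remains $O_k(E_2)$. The total error is $O_k(E_2)\le E_3$. ∎

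Start at a time $t_0$ when a clock neuron is at $0$, and label that neuron $c_0$. Let $t_{n+1}$ be the first spike of $c_{n+1}$ after $t_n$. We call $[t_n,t_{n+1}]$ *phase $n$*, and put

$$d_n=x_{c_{n+1}}(t_n),\qquad L^e_n=\frac{\ell_{(e,n)}(t_{n+1})}{\varepsilon\,t_{n+1}}.$$

In the time range where Lemma 9 applies, its formulas for $c_{n+1}$ and $c_{n-1}$ give

$$t_{n+1}-t_n=d_n+O(E_3),\qquad d_{n+1}\ge\lambda d_n-O(E_3). \tag{7}$$

**Lemma 10.** *Suppose that in phases $n-3,\dots,n$ the conclusions of Lemma 9 hold with error at most $\mathcal E$, all $|\Delta_i|\le\mathcal E$, and the $L^e$ are $O(1)$. Then $t_{n+1}=\lambda t_n+O(\mathcal E)$, and for $k=1,2,3$,*

$$
\ell_{c_{n-k}}(t_n)=\zeta\lambda^{1-k}t_n+O(\mathcal E),\qquad\ell_{(e,n-k)}(t_n)=\varepsilon L^e_{n-k}\lambda^{1-k}t_n+O(\mathcal E). \tag{8}
$$

*Moreover, (3) holds at index $n$ with error $O(\mathcal E/t_{n+1})$.*

*Proof.* All equalities below hold up to $O(\mathcal E)$. At time $t_n$, both $x_{c_n}$ and $x_{c_{n-1}}$ vanish. The bounds on $\Delta_{c_n}$, $\Delta_{c_{n-1}}$ and $\Delta_0$ give

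$$
\ell_{c_n}+(\lambda+1)\ell_{c_{n+1}}=\ell_{c_{n-1}}+(\lambda+1)\ell_{c_n}=\ell_{c_{n-1}}+\ell_{c_n}+\ell_{c_{n+1}}=t_n.
$$

Solving this system gives the first part of (8). The bound on $\Delta_{c_{n+1}}$ then gives $d_n=(\lambda-1)t_n$, so $t_{n+1}=\lambda t_n$. The same holds for the two preceding phases. Since $(e,n-k)$ is blocked between $t_{n-k+1}$ and $t_n$, the second part of (8) follows.

For $i=(e,n)$, the formula for free neurons and the bound on $\Delta_i$ give

$$\ell_i(t_{n+1})=\max\Big(\ell_i(t_n),\ t_{n+1}-\sum_jw_{j\to i}\ell_j(t_n)\Big).$$

By (8) and the choice of the reduced weights,

$$\ell_i(t_n)=\varepsilon\kappa L^e_{n-3}t_{n+1},\qquad\sum_jw_{j\to i}\ell_j(t_n)=(1-\varepsilon F^e_n)t_{n+1}.$$

Divide by $\varepsilon t_{n+1}$. ∎

We also need the clock to start by itself. A *pause* of length $\Lambda$ is an interval $[s,s+\Lambda]$ such that some $c_n$ spikes at $s$ and $c_{n+1}$ has no spike in $(s,s+\Lambda)$.

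**Lemma 11.** *There is $c>0$ with the following property. If a clock neuron is initially at $0$ and $\Lambda\ge1$, then with probability at least $c$ the interval $[0,10\Lambda]$ contains a non-quiet time or a pause of length $\Lambda$.*

*Proof.* We may suppose that time $0$ is quiet and that $X^{c_0}_0=0$. Delete the weights leaving $h$. This changes nothing before the first non-quiet time, and makes all times quiet.

Fix a large $d$. With probability bounded below, the first marks in $[0,1]$ are a prescribed large number of source spikes followed by a spike of $c_0$. Taking this last spike as $t_0$, we obtain $d_0\ge d$.

Apply Lemma 8 and (7) to the marks after $t_n$, with $T=2d_n$. With conditional probability $1-O(d_n^{-\gamma})$,

$$d_n/2\le t_{n+1}-t_n\le2d_n,\qquad d_{n+1}\ge2d_n.$$

For large $d$, these bounds hold for all $n$ with probability at least $1/2$. The first $n$ with $d_n\ge2\Lambda$ then has $t_n\le1+8\Lambda$, and a pause starts at $t_n$. ∎

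### 5.3. Return to rest

Put $\alpha=\frac12\min_i(Jr_i-1)>0$.

**Lemma 12.** *There is $C$ such that the following holds on $G_T$ for large $T$. Suppose that $X^h_s=0$ and that $X^j_s\le\tilde X^j_s$ for every source $j$. Suppose also that $g$ has no spike in $(s,s+E_1]$ and that $X^g_{s+E_1}\ge\alpha E_1$. If $s+C(|X_s|+E_1)\le T$, then $|X_v|=O(E_0)$ at some time $v\le s+C(|X_s|+E_1)$.*

*Proof.* Let $v$ be the first time after $s+E_1$ at which $X^g\le E_0$, or $T$ if that comes first. By (G1), $g$ has no spike in $(s,v]$. Hence $X^h\le\tilde X^h$ on $[s,v]$.

Without $g$, each core neuron has load less than $1$. It therefore visits $0$ within time $O(|X_s|+E_0)$, unless $v$ comes first. Suppose that some $i\in\mathcal C$ does not visit $0$ in $[s,v]$. Then $v<T$ if $C$ is large. Also $i$ does not spike, so $X^h\le Z^i$. Since $Jr_i>1$, (1) and (G2) give $X^g_v\ge\alpha E_1-JE_0>E_0$, a contradiction.

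There is thus $u\in[s+E_1,v]$, with $u-s=O(|X_s|+E_1)$, such that

$$X^i\le\tilde X^i\ \text{ on }[u,v]\quad\text{for all }i\ne g.$$

Call a mark of $j\in\mathcal C\cup\mathcal S'$ *lost* if it is not a spike of $\tilde X^j$. There are at most $\delta_K(v-u)+O(E_0)$ lost marks in $(u,v]$. All other marks of these neurons are true spikes.

At a spike of $\tilde X^h$, both $X^h$ and $\tilde X^h$ vanish. They then agree until the next lost mark. Apart from the first inter-spike interval of $\tilde X^h$, extra spikes of $h$ can thus occur only in intervals containing a lost mark. Each such interval contributes at most

$$\xi\le\delta_K^{-1/2}+\delta_K^{1/2}\xi^2$$

extra spikes. By (G2) and (G3), $N^h(u,v]\le r'(v-u)+O(E_0)$. Hence

$$0\le X^g_v\le X^g_u-(1-Jr')(v-u)+O(E_0).$$

By (6), $v-s=O(|X_s|+E_1)$, so $v<T$ for large $C$. At time $v$ every coordinate is $O(E_0)$. ∎

## 6. Recurrence and transience

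### 6.1. Mortal machines

*Proof of Theorem 4(2).* Start from $|x|=R$, and let $\tau=\inf\{t:|X_t|\le R/4\}$. We show that for some constant $C_2$,

$$\lim_{R\to\infty}\ \sup_{|x|=R}\mathbb P_x(\tau>C_2R)=0. \tag{9}$$

Take $T=C_2R$, with constants $1\ll C_1\ll C_2$ specified below, and fix an integer $k$. Once $R$ is large, the constants in $O(R)$ depend on none of $k,C_1,C_2$. On $G_T$ we have $|X_t|=O(R+t)$. Moreover each source $j$ visits $0$ before time $3R$, and then stays below $\tilde X^j$.

Let $s_1$ be the first spike of $h$ after $3R$, and let $s_{l+1}$ be its first spike after $s_l+E_1$.

*Step 1: many spikes of $h$ bring the network to rest.* At time $s=s_l$, choose a core neuron $i$ with maximal state. Restart $Z^i$ from $0$, and put

$$Y_t=J\cdot\#\{\text{spikes of this test neuron in }(s,t]\}-(t-s).$$

Call $s$ *successful* if $Y_{s+E_1}\ge\alpha E_1$ and $g$ has no mark $(t,z)$ with $s<t\le s+E_1$ and $z\le\beta(Y_{t-}^+)$.

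The process $Y$ has asymptotic slope at least $2\alpha$ and is independent of the future marks of $g$. As in Lemma 8, the conditional probability of success is at least some $c'>0$ for large $R$. So the event that $s_k\le C_1R$ and none of $s_1,\dots,s_k$ is successful has probability at most $(1-c')^k$.

Suppose that $G_T$ holds and that $s\le C_1R$ is successful, with $s<\tau$. Since $h$ and the sources are small, either $X^g_s>R/4$ or $X^i_s>R/4$. In the first case, the hypotheses of Lemma 12 follow from (G1). In the second, $i$ is silent on $(s,s+E_1]$. Lemma 1 then gives $X^g\ge Y^+$ until $g$ spikes, and success excludes such a spike. So the hypotheses hold again.

Lemma 12 gives $\tau\le C_2R$, provided that $C_2/C_1$ is large. Since $k$ is arbitrary, (9) will follow once we prove that $\mathbb P_x(s_k>C_1R)\to0$ uniformly. We work from now on on $G_T\cap\{s_k>C_1R\}$.

*Step 2: the clock starts.* The spikes of $h$ in $(3R,C_1R]$ lie in at most $k$ intervals of length $E_1$, and their number is $O(kE_1)$. They are the only inputs of $g$ and of the sources. Hence there is a deterministic $R_1=O(R)$, with $R_1\ge3R$, such that the non-quiet times in $[R_1,C_1R]$ are covered by $k$ intervals of length $E_2$.

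Let $u_1$ be the first clock spike after $R_1$. Then $u_1=O(R)$: in the absence of clock spikes, $c_0$ drains to $0$ and then spikes with $\bar X^{c_0}$. Let $u_{l+1}$ be the first clock spike after $u_l+10E_4$. Consider the windows

$$[u_l,u_l+10E_4],\qquad l\le R/(11E_4).$$

If a gap between consecutive windows exceeds $E_4$, the last clock spike before the first such gap starts a pause of length $E_4$. Otherwise all the windows lie in $[u_1,u_1+R]$. By Lemma 11 and the strong Markov property, outside an event of probability $o(1)$, more than $2k$ of them then contain a pause or a non-quiet time. At most $2k$ contain a non-quiet time.

So, outside that event, a pause of length $E_4$ starts at some time $t_0\ge R_1$ with $t_0=O(R)$.

*Step 3: the computation stops.* Define the phases from $t_0$. By Lemma 9, $d_0\ge E_4/2$. By (7), the $d_n$ at least double, so there are $O(\log R)$ phases before $C_1R$. Also $d_n=O(t_n)$, so $t_{n+1}=O(t_n)$.

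We have $\Delta_i(t_0)=O(R)$. Lemma 9 therefore gives

$$\Delta_i=O(R)+O(E_3\log R)=O(R)\quad\text{on }[t_0,C_1R].$$

On this interval $\ell_i(t)\le4t$, so $0\le L^e_n\le4/\varepsilon$. By Lemma 10, the $L_n$ satisfy (3) with error $O(R/t_{n+1})$.

The number of consecutive phases in $[\sqrt{C_1}R,C_1R]$ is at least of order $\log C_1$. For $C_1$ large, independently of $k$, Lemma 7(i) yields one of these phases, $n$, for which (5) holds.

*Step 4: $h$ must spike.* Let $t=t_{n+1}/2$, which lies in phase $n$. By (5), $\ell_{(U,n)}(t_{n+1})\le t_{n+1}/4$. The formula for free neurons then shows that $\ell_{(U,n)}(t)\le\ell_{(U,n)}(t_n)+E_3$. The other two neurons $(U,\cdot)$ are blocked. By (8) and (5),

$$
\sum_i\omega_i\ell_i(t)\le4\Big(\frac1{100}+\frac2\lambda+\frac2{\lambda^2}\Big)t_{n+1}+\frac{4t}{100}+O(R)\le\frac t3+O(R).
$$

The weights from $\mathcal S'\cup\{g\}$ to $h$ sum to $1-\sigma'\nu$. By (1), the time that $h$ spends at $0$ during $[R_1,t]$ is at least

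$$\sigma'\nu\Big(t-\sum_i\omega_i\ell_i(t)\Big)-O(R)\ \ge\ \tfrac23\sigma'\nu t-O(R).$$

This exceeds $R$ when $C_1$ is large.

Every mark of $h$ that finds it at $0$ is a spike. The number of such marks after $R_1$, minus the time spent at $0$, is a martingale with variance at most $T$. Outside an event of probability $o(1)$, $h$ therefore has at least $R/2$ spikes in $(R_1,C_1R]$. This contradicts the bound $O(kE_1)$ and proves (9).

*Step 5: conclusion.* Let $\tau'=\tau\wedge C_2R$. The variable $\sup_{t\le C_2R}|X_t|$ has $L^2$ norm at most a constant times $R$. By (9) and the Cauchy–Schwarz inequality, there is $R_0$ such that

$$\mathbb E_x|X_{\tau'}|\le|x|/2,\qquad\tau'\le C_2|x|\qquad\text{whenever }|x|>R_0.$$

Iterating with the strong Markov property, the mean hitting time of $\{|x|\le R_0\}$ is at most $2C_2|x|$. Remark 1(a) completes the proof. ∎

### 6.2. Immortal machines

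*Proof of Theorem 4(3).* Take $L_2,L_3,L_4$ from Lemma 7(ii), and let $R$ be large. We start the process in phase $5$, at time $t_5=R$. Adding constants to the $\ell_i$ does not affect Lemma 9, so we may give them the initial values

$$\ell_{c_{5-k}}(R)=\zeta\lambda^{1-k}R,\qquad\ell_{(e,5-k)}(R)=\varepsilon L^e_{5-k}\lambda^{1-k}R\qquad(k=1,2,3).$$

Then $\Delta_0(R)=0$. Let $x^*_i$ be the value of $x_i(R)$ that makes $\Delta_i(R)=0$. Substitution gives

$$x^*_{c_4}=x^*_{c_5}=0,\qquad x^*_{c_6}=(\lambda-1)R,\qquad x^*_{(e,4)}=\varepsilon R(L^e_4-F^e_4)\ge0.$$

The other data neurons receive a reduced weight at least $2$ from $c_4$. For them $x^*_i\ge(2\zeta-1)R>0$.

Let $\mathcal A_R$ be the set of states in which $g$, $c_5$ and the sources are at $0$, and

$$|x_i-x^*_i|\le\sqrt R\quad(i\in\mathcal C),\qquad X^h\ge\sigma'\nu\sum_i\omega_i\ell_i(R).$$

This set can be reached from $0$. Since $\beta>0$, any prescribed finite sequence of spikes occurs within one unit of time with positive probability. First let $g$ spike until $X^h$ is large. Then let each core neuron spike once, in decreasing order of $x^*_i$ and ending with $c_5$. Between these spikes, insert source spikes to produce the required differences of height. Rounding, decay and core spikes cause errors that are $O(1)$, uniformly in $R$.

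Now start from $\mathcal A_R$ at time $R$, and delete the weights leaving $h$. All times are then quiet. We work on $\bigcap_{j\ge0}G_{2^jR}$, which has probability at least $1/2$ for large $R$ by Lemma 8.

Core states and counts at time $t$ are $O(t)$. We can therefore apply Lemma 9 to phase $n$ with a horizon $T=2^jR=O(t_n)$. By (7) and induction, $d_n\ge2t_n$ and $t_{n+1}\ge2t_n$. The errors thus sum geometrically, and all $\Delta_i$ are $O(t_n^{\theta_3})$ up to time $t_{n+1}$.

Lemma 10 applies with $\mathcal E=O(t_n^{\theta_3})$. Its proof also covers $n=5,6,7$, because the relations it needs at or before time $t_5$ hold by our choice of initial values. It gives $t_{n+1}=\lambda t_n+O(t_n^{\theta_3})$, hence $t_n\ge\lambda^{n-5}R/2$. The error in (3) is therefore

$$O(t_n^{\theta_3-1})=O(R^{\theta_3-1}B^{-n}),$$

by the choice of $\lambda$. For large $R$, Lemma 7(ii) shows that $U_n\ge1/2$ for all $n\ge4$.

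For $t$ in phase $n$, it follows that

$$\sum_i\omega_i\ell_i(t)\ge4\lambda U_{n-1}t_n\ge2\lambda t_n\ge\tfrac74t.$$

Until the first spike of $h$, (1) and (G2) give

$$X^h_t\ge\sigma'\nu\Big(\sum_i\omega_i\ell_i(t)-t\Big)-O(t^{\theta_0})\ge\tfrac12\sigma'\nu t.$$

By (G1), $h$ never spikes. The modified process thus coincides with the original one, and $X^h_t\to\infty$. Hence $\mathbb P_0(|X_t|\to\infty)>0$, and Remark 1(b) gives transience. ∎

### 6.3. Rational weights

*End of the proof of Theorem 4.* For rational $q$, all weights belong to $\mathbb Q(\nu)$. The number $\nu$ is the rate of one test neuron and does not depend on $q$.

Replace $\beta(x)$ by $\beta(sx)$. By (2) and the uniform tail bound of Lemma 2, the rates $r$ and $r_i$ are continuous in $s$. The same $m$ and $J$ therefore serve, with uniform margins, for all $s$ near $1$. The bounds on $\mathbb E\xi^2$, $\nu$ and $\delta_K$ are also uniform there, so a single $K$ serves as well.

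With $K$ fixed, (2) shows that $\nu$ is continuous and strictly decreasing in $s$. It is thus rational for values of $s$ arbitrarily close to $1$. ∎
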